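# Solving Bipartite Rabin Games in Time $\varphi^n\cdot\mathrm{poly}$, with Matching Black-Box Worst Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the McNaughton–Zielonka recursion remembers the subgames it has solved, it decides a Rabin or Streett game with $n$ positions in time $2^n$, up to a polynomial factor. Benerecetti, Dell'Erba, and Mogavero asked, for parity games, how much memoization and game decomposition can do for this recursion. We answer the question for Rabin and Streett games on bipartite arenas.

We show that the table need not be indexed by subgames: it is enough to record what the attractors of one player have removed. Together with SCC decomposition and dominion removal, this gives a deterministic algorithm that solves bipartite games in time $\varphi^n$, up to a polynomial factor, where $\varphi=1.618\ldots$ is the golden ratio. The base is optimal among black-box solvers, which access the winning condition only by evaluating it on sets of positions. For every $c<\varphi$, one family of bipartite games with linearly many moves and pairs forces every such solver, even a randomized one, to examine $\Omega(c^n)$ sets. For explicitly listed pairs, a smaller base is impossible for monotone circuits, and for general algorithms it would speed up CNF satisfiability with almost quadratically many clauses. On unrestricted arenas, black-box solvers need base at least $1.695$.

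## 1 Introduction

*Rabin games* are two-player games of infinite duration on finite directed graphs. Player 0 wins a play if, for one of $k$ given pairs of sets of positions, the first set is visited infinitely often and the second only finitely often. Seen from the side of player 1, the same games are called *Streett games*. They generalize parity games, express strong fairness, and underlie the emptiness problem for Rabin tree automata. Deciding whether player 0 wins is NP-complete [6].

Known algorithms can be grouped by the parameter in which they are exponential. The first group pays at least a factorial in $k$. It includes Horn's recursion on pairs [10], the ranking algorithm of Piterman and Pnueli [20], and the algorithms based on universal trees [17, 9]. The second group pays in the number $n$ of positions, and has the better bounds when pairs are numerous. It descends from the *divide et impera* procedure of McNaughton [18] and Zielonka [21]. Liang, Khoussainov, and Xiao [13] turned that procedure into a dynamic program over subgames, with running time $O((kn+2^nm)n)$ for $m$ moves. Like McNaughton, they work on *bipartite* arenas, where the players move alternately. Theirs is the best published bound in terms of $n$ that we know of; see also the recent accounts in [5, 9].

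Benerecetti, Dell'Erba, and Mogavero [2] examined three ways of accelerating the recursion: memoization, decomposition into strongly connected components (SCCs) [8], and dominion decomposition [11]. They built parity games on which the memoized recursion meets $2^{\Omega(n)}$ distinct subgames, and others on which the three techniques together need time $2^{\Omega(\sqrt n)}$. Polynomial algorithms of a different kind have since been announced for parity games (see [4]). For Rabin games the recursion is still the basis of the best bound in $n$, so it matters how far these techniques can take it.

We determine this for bipartite arenas. Let $\varphi=(1+\sqrt5)/2$.

- **Upper bound.** A Rabin game on any arena can be solved in time $O\big(n^3(m+k)\sum_{i\le a}\binom si\big)$. Here player 0 owns $a$ positions and her moves reach $s$ positions. On bipartite arenas this is $O(n^3(m+k)\varphi^n)$ (Theorem 3.1). The algorithm uses exponential space.
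- **Matching worst cases.** The algorithm is *black-box*: all it learns about the pairs is which positions of a chosen set witness acceptance of that set. For every $c<\varphi$, there is a family of bipartite games on which every black-box solver needs $\Omega(c^n)$ such queries (Theorem 4.1).
- **Explicit pairs.** For $c<\varphi$, bipartite games have no monotone circuits of size $c^nk^{O(1)}$, where the inputs select the pairs. An algorithm of any kind with running time $c^n(n+k)^{O(1)}$ would decide CNF formulas with $N$ variables and $N^2/\log^3N$ clauses in time $O((2-\varepsilon)^N)$ (Theorems 5.1 and 5.2).
- **Unrestricted arenas.** If player 0 may move twice in a row, black-box solvers need base at least $1.695$ (Theorem 6.1). We do not determine the exact base in this case.

The algorithm comes from a feature of the worst cases in [2]. There, the position that distinguishes the subgames of a left subtree from those of a right subtree is always removed by an attractor of the same player. This suggests a memoization that ignores everything one player has attracted. Winning regions do not survive such a loss of information. We show that a suitable class of dominions of the other player does, and that the recursion needs nothing else.

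The lower bounds use erasure codes. They require player 0 to choose a distinct successor at each of her positions, while leaving her almost free to choose the set of successors. Luby's ideal soliton distribution [15] provides graphs on which a Rabin condition can enforce this. Section 6 also borrows spatial coupling [12] and And-Or tree analysis [16]. The hub structure of our games follows the NP-hardness proof of Emerson and Jutla [6], and encoding groups of Boolean variables by gadget configurations is a standard device [14].

## 2 Rabin Games

An *arena* is a finite directed graph of *positions* $V=V^0\uplus V^1$ and *moves*, in which every position has a move. Player $\wp\in\{0,1\}$ chooses the move at the positions of $V^\wp$, called $\wp$-positions, and $\bar\wp$ denotes the opponent. The arena is *bipartite* if every move joins positions of different players.

A *Rabin game* is an arena together with pairs $(G_1,B_1),\dots,(G_k,B_k)$ of sets of positions. We write $n$ and $m$ for the numbers of positions and moves. The *good positions* of $X\subseteq V$ are

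$$\mathsf{gd}(X)=\bigcup\{X\cap G_i \;:\; X\cap B_i=\emptyset\}.$$

Player 0 wins a play iff the set $I$ of positions visited infinitely often has $\mathsf{gd}(I)\neq\emptyset$. The set $\mathsf{gd}(X)$ is computable in time $O(kn)$, and

$$\mathsf{gd}(X)\cap Z\subseteq \mathsf{gd}(Z)\qquad\text{whenever } Z\subseteq X. \tag{1}$$

A *subgame* is a set $X\subseteq V$ in which every position has a move into $X$. We identify it with the game it induces. A set $D\subseteq X$ is *$\wp$-closed* in $X$ if every $\wp$-position of $D$ has a move into $D$ and no $\bar\wp$-position of $D$ has a move into $X\setminus D$. A *$\wp$-dominion* of $X$ is a nonempty $\wp$-closed set $D$ such that $\wp$ wins the subgame $D$ from all of its positions.

The *attractor* $\mathsf{atr}^\wp_X(P)$ is obtained from $P\subseteq X$ by repeatedly adding a $\wp$-position of $X$ with a move into the current set, or a $\bar\wp$-position of $X$ all of whose moves within $X$ enter the current set. An SCC of $X$ is *bottom* if no move within $X$ leaves it. Such an SCC is closed for both players.

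We use the following standard facts [6, 21].

- **(F1)** The set $X\setminus\mathsf{atr}^\wp_X(P)$ is the largest $\bar\wp$-closed subset of $X$ disjoint from $P$. A set that is $\wp$-closed in a $\wp$-closed subset of $X$ is $\wp$-closed in $X$.
- **(F2)** The two winning regions partition a subgame. Each is empty or is the largest dominion of its player. Removing the $\wp$-attractor of a $\wp$-dominion does not change the winning region of $\bar\wp$.
- **(F3)** On every 0-dominion, player 0 has one positional strategy that stays in the dominion and wins from all of its positions.

Finally, $\binom{s}{\le a}$ abbreviates $\sum_{i\le a}\binom si$.

## 3 The Recursive Algorithm with One-Sided Memoization

A divide et impera algorithm reaches its subgames by removing attractors of the two players. We shall show that, when looking for dominions of player 1, the attractors of player 0 can be forgotten. The dominions for which this holds are described next.

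**Definition 3.1 (Kernel).** A *kernel* of a subgame $X$ is a strongly connected 1-dominion $Z$ of $X$ with $\mathsf{gd}(Z)=\emptyset$.

**Lemma 3.1.** *An inclusion-minimal $\wp$-dominion $D$ of a subgame is strongly connected, and $\mathsf{gd}(D)\ne\emptyset$ iff $\wp=0$. In particular, player 0 wins a subgame from all of its positions iff it has no kernel.*

*Proof.* A bottom SCC of $D$ is a $\wp$-dominion, so it equals $D$.

Let $\wp=0$, and keep only the moves of $D$ allowed by a strategy as in (F3). A bottom SCC of the resulting graph is again a 0-dominion, so this graph is strongly connected. Some play consistent with the strategy therefore visits all of $D$ infinitely often. Hence $\mathsf{gd}(D)\neq\emptyset$.

Let $\wp=1$, and suppose that $P=\mathsf{gd}(D)$ is nonempty. By (F1) and minimality, $D'=D\setminus\mathsf{atr}^0_D(P)$ has no 1-dominion, so player 0 wins all of $D'$. In the subgame $D$, let her follow a positional winning strategy on $D'$ and move towards $P$ in the attractor. Each resulting play either eventually stays in $D'$ or visits $P$ infinitely often. She wins in both cases, in the second by (1). This contradicts the choice of $D$. ∎

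Call a position a *target* if some 0-position has a move to it, and let $T$ be the set of targets. Until Theorem 3.1 we assume that the game is *normal*, meaning that:

- **(N1)** no 1-position has a move to a target;
- **(N2)** there is no nonempty strongly connected subgame $Z\subseteq V^1$ with $\mathsf{gd}(Z)=\emptyset$.

Bipartite games are normal. The next definition lists the ways in which the algorithm shrinks a subgame. Alongside the subgame, it records the targets that no attractor of player 1 has removed.

**Definition 3.2 (State).** A *state* is a pair $(X,Y)$ derived from $(V,T)$ by finitely many steps of the following two kinds.

1. A *0-step* replaces $(X,Y)$ with $(X\setminus\mathsf{atr}^0_X(P),\,Y)$, where $P$ is a 0-dominion of $X$, or $P=\mathsf{gd}(C)$ for an SCC $C$ of $X$.
2. A *1-step* replaces $(X,Y)$ with $\mathsf{con}(X,Y,P)=(X\setminus Q,\,Y\setminus Q)$, where $P\subseteq X$ is arbitrary and $Q=\mathsf{atr}^1_X(P)$.

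The set $Y$ is the *key* of the state.

In every state, $X$ is a subgame and $X\cap T\subseteq Y$. Many different subgames can share a key. The following lemma is what allows them to share a table entry.

**Lemma 3.2.** *If $(X,Y)$ and $(X',Y)$ are states, then $X$ and $X'$ have the same kernels.*

*Proof.* Put $F=T\setminus Y$. In any derivation of a state with key $Y$, the targets removed by 1-steps are exactly those in $F$.

Let $Z$ be a kernel of $X$, so that $Z\cap F=\emptyset$. A 0-position of $X$ has no move to a position removed by a 0-step, since that step would have attracted it. As $Z$ is 1-closed in $X$, it follows that

$$\text{every move from a 0-position of } Z \text{ ends in } Z\cup F. \tag{2}$$

We show by induction that $Z$ survives every step in the derivation of $(X',Y)$. Consider a step that removes the attractor $Q$ of a set $P$ from a subgame $X''\supseteq Z$.

Suppose it is a 1-step. Then $Q\cap T\subseteq F$, so $Q\cap Z$ contains no target. Every predecessor in $Z$ of a position of $Q\cap Z$ is thus a 1-position, and is attracted to $Q$. If $Q\cap Z$ were nonempty, strong connectivity would give $Z\subseteq Q$. Then $Z$ would contain no target, hence no 0-position, contrary to (N2).

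Suppose it is a 0-step. Then $Q\cap F=\emptyset$, because a derivation removes each position at most once. We first show that $P\cap Z=\emptyset$.

- Let $P=\mathsf{gd}(C)$. If $Z$ meets $C$, then $Z\subseteq C$, and (1) gives $P\cap Z\subseteq\mathsf{gd}(Z)=\emptyset$.
- Let $P$ be a 0-dominion of $X''$, and suppose it meets $Z$. From a common position, let player 0 follow her winning strategy on $P$, and player 1 his winning strategy on $Z$. Her moves stay in $P$, which avoids $F$, so by (2) they stay in $Z$. His moves stay in $Z\subseteq X''$, so they stay in $P$. Both players win the resulting play, which is impossible.

Now suppose that the construction of $Q$ from $P$ adds a position of $Z$, and take the first one. It is not a 1-position, because it has a move into $Z$. It is not a 0-position, by (2) and $Q\cap F=\emptyset$. Hence $Q\cap Z=\emptyset$.

Thus $Z\subseteq X'$. Since $X'\cap F=\emptyset$, property (2) shows that $Z$ is 1-closed in $X'$. The remaining requirements on a kernel depend on $Z$ alone. So $Z$ is a kernel of $X'$, and the converse follows by symmetry. ∎

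The algorithm consists of two mutually recursive functions and a table $\mathrm{Tab}$, initially empty, indexed by keys. The function $\mathsf{ker}$ performs 0-steps until it exposes a kernel or empties the subgame. To find a 0-dominion, it concedes one target to player 1 and solves the rest. The function $\mathsf{win}$ solves a subgame by removing kernels one after another.

```
Algorithm 1: function ker(X, Y)
1  if Tab[Y] is defined then return Tab[Y]
2  while X ≠ ∅ do
3      C ← a bottom SCC of X
4      P ← gd(C)
5      for each y ∈ C ∩ T, as long as P = ∅, do
6          P ← win(con(X, Y, {y}))
7      if P = ∅ then { Tab[Y] ← C; return C }
8      X ← X \ atr⁰_X(P)
9  Tab[Y] ← ∅; return ∅

Algorithm 2: function win(X, Y)
1  while (Z ← ker(X, Y)) ≠ ∅ do
2      (X, Y) ← con(X, Y, Z)
3  return X
```

**Lemma 3.3.** *On a state $(X,Y)$, the function $\mathsf{ker}$ returns a kernel of $X$ if there is one, and $\emptyset$ otherwise. All calls nested in it have keys strictly contained in $Y$. The function $\mathsf{win}$ returns the winning region of player 0 in $X$.*

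*Proof.* We use induction on $|Y|$ and treat $\mathsf{ker}$ first. By Lemma 3.2, an answer that is correct for one state is correct for all states with the same key. So it suffices to consider a call that passes Line 1.

Line 6 removes $y\in X\cap T\subseteq Y$ from the key, and keys never grow. This proves the claim on nested calls. By induction, Line 6 computes the winning region of player 0 in $X\setminus\mathsf{atr}^1_X(\{y\})$. If this region is nonempty, it is a 0-dominion of $X$ by (F1). Line 8 is therefore a 0-step that removes at least one position. The loop terminates, and by Lemma 3.2 it does not change the set of kernels. In particular, Line 9 is correct.

Suppose that Line 7 returns $C$. This set is strongly connected, is closed for both players, and has no good position. It is a kernel unless it contains a 0-dominion. Assume it does, and let $D$ be a minimal one. By Lemma 3.1, $D\neq C$, so some move leads from $D$ to a position $y\in C\setminus D$. This move belongs to player 0, as $D$ is 0-closed, and so $y\in T$. By (F1), $D$ is a 0-dominion of $X\setminus\mathsf{atr}^1_X(\{y\})$. Line 6 would then have made $P$ nonempty, a contradiction.

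Finally, each iteration of $\mathsf{win}$ shrinks $X$ and preserves the winning region of player 0, by (F2). At the end there is no kernel, so she wins all of $X$ by Lemma 3.1. ∎

This already bounds the table by $2^{|T|}$ entries. Since a positional strategy uses at most one target per 0-position, the larger keys can be skipped as well.

**Theorem 3.1 (Golden-Ratio Upper Bound).** *The winning regions of a Rabin game on an arbitrary arena, with $a$ positions of player 0 and $s$ targets, can be computed deterministically in time $O\big(n^3(m+k)\binom{s}{\le a}\big)$. The algorithm accesses the pairs only through $\mathsf{gd}$. If no move joins two 0-positions, and in particular on bipartite arenas, the time is $O(n^3(m+k)\varphi^n)$.*

*Proof.* We first make the game normal. A set $Z$ violating (N2) is a 1-dominion, and can be found by the usual refinement of SCCs [7]. Start from $V^1$. Repeatedly delete the SCCs without a cycle, and delete $\mathsf{gd}(C)$ from every other SCC $C$. Stop when an SCC with a cycle has no good position, or nothing is left. By (1), no position of a violating set is ever deleted. We remove the 1-attractor of the set found and repeat until (N2) holds. This takes time $O(n^3(m+k))$.

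Next, for each target $t$ we add a fresh 1-position that occurs in no pair and has a single move, to $t$. We redirect to it all moves of player 0 that enter $t$. The new targets are the fresh positions, so (N1) holds. Property (N2) and the winners are preserved, $a$ and $s$ do not grow, and $n$ and $m$ at most double.

Now compute $\mathsf{win}(\mathsf{con}(V,T,T\setminus Y))$ for every $Y\subseteq T$ with $|Y|\le a$, sharing one table. By Lemma 3.3 and (F1), each result is contained in the winning region $W$ of player 0.

Conversely, let $\sigma$ be a positional winning strategy on $W$, and put $Y=\sigma(W\cap V^0)$. By (N1), the set $W\setminus(T\setminus Y)$ is 0-closed, and $\sigma$ wins on it. By (F1), it is contained in the result for $Y$. It includes every position of $W$ that is not fresh. The union of the results thus gives her winning region in the original game.

Every key that occurs has size at most $a$. For each key, at most one call passes Line 1, because nested calls have smaller keys and later calls find the entry. Such a call makes $O(n)$ evaluations of $\mathsf{gd}$ and $O(n^2)$ calls to $\mathsf{win}$. Each call to $\mathsf{win}$ makes $O(n)$ attractor computations and table lookups, each of cost $O(m)$ if the table is a trie. This proves the first bound.

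If no move joins two 0-positions, then $a+s\le n$. Moreover,

$$1=(\varphi^{-2}+\varphi^{-1})^s=\sum_i\binom si\varphi^{-s-i}\ \ge\ \varphi^{-s-a}\binom{s}{\le a},$$

so $\binom s{\le a}\le\varphi^n$. ∎

A positional winning strategy can be obtained with at most $m$ further runs. Examine the moves of player 0 in turn, and delete a move whenever its source has another one and her winning region does not change. By (F3), one move remains at each of her positions.

## 4 Black-Box Resilient Games

The worst cases in [2] are designed against particular accelerations of the recursion. Here we defeat a whole class of solvers at once.

**Definition 4.1 (Black-Box Solver).** A *black-box solver* receives an arena and a position, and learns about the pairs only by evaluating $\mathsf{gd}$ on sets of its choice. It may use randomness and unlimited computation. For every list of pairs, it must report the winner from that position with probability at least $2/3$.

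The algorithm of Section 3 is such a solver. So is the recursion that branches on single positions [18, 13], with any memoization, SCC decomposition, or dominion search that tests the winning condition through $\mathsf{gd}$. Algorithms that iterate over the list of pairs, such as [10, 20], are not; explicit lists are the subject of Section 5.

Our games are built from gadgets that offer player 0 many incomparable ways to win. Player 1 enters a gadget at a root of his choice, and player 0 must lead the play to a check. A check rewards her only if few of its predecessors are in use.

**Definition 4.2 (Gadget).** A *gadget* $H$ is a directed acyclic graph whose $|H|$ vertices are partitioned into a nonempty set $U$ of *roots*, a set of *relays*, and a set of *checks*. No edge enters a root, no edge leaves a check, and every root and relay has an outgoing edge. Each check $y$ has a *capacity* $\kappa(y)\ge1$, and $\mathrm{In}(y)$ denotes its set of predecessors. The gadget is *flat* if it has no relays.

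- A *routing* $\sigma$ selects a successor of every root and relay. For $U'\subseteq U$, let $\sigma^*(U')$ be the set of vertices on the selected paths from $U'$, including $U'$.
- The routing is *admissible* if, for every nonempty $U'\subseteq U$, some check $y\in\sigma^*(U')$ satisfies $|\mathrm{In}(y)\cap\sigma^*(U')|\le\kappa(y)$.
- The *support* of $\sigma$ is $\sigma^*(U)\setminus U$. A *word* is a set that is inclusion-minimal among the supports of admissible routings.
- If $H$ has $\lambda$ words, its *rate* is $\lambda^{1/|H|}$.

We only consider gadgets with at least one word. Several copies of a gadget let player 0 assign words to variables, and a few more positions let player 1 test the assignment. A *constraint system* $\Phi$ over $H$ has variables $1,\dots,g$, ranging over the words, and a set $\Gamma$ of constraints. Each constraint is a list of partial assignments. An assignment *satisfies* $\Phi$ if it extends a member of every list.

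**Definition 4.3 (Constraint Game).** The game $\mathcal G(H,\Phi)$ consists of $g$ copies of $H$, two positions $r$ and $r'$, and one position for each $\gamma\in\Gamma$. Player 1 owns $r$ and the checks, and player 0 owns the rest. Besides the edges of the copies, there are moves from $r$ to all roots and constraints, from all checks to $r'$, and from $r'$ and all constraints to $r$.

Let $M_j$ be the set of relays and checks of copy $j$, and regard the values of variable $j$ as subsets of $M_j$. There are three kinds of pairs:

1. $\big(\{y\},\ \Gamma\cup(\mathrm{In}(y)\setminus K)\big)$, for each check $y$ and each $K\subseteq\mathrm{In}(y)$ with $|K|\le\kappa(y)$;
2. $\big(\{\gamma\},\ \bigcup_{j\in J}(M_j\setminus D_j)\big)$, for each constraint $\gamma$ and each partial assignment $(D_j)_{j\in J}$ in its list;
3. $\big(\Gamma,\ M_j\setminus D\big)$, for each copy $j$ and each proper subset $D$ of a word.

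The arena is bipartite when $H$ is flat. Pairs of the first kind enforce admissibility, and those of the second kind enforce the constraints. Pairs of the third kind do not affect the winner. They prevent a solver from learning about the constraints by querying small sets.

**Lemma 4.1.** *Player 0 wins $\mathcal G(H,\Phi)$ from $r$ iff $\Phi$ is satisfiable.*

*Proof.* Let $(D_1,\dots,D_g)$ satisfy $\Phi$. In copy $j$, let player 0 follow an admissible routing $\sigma_j$ with support $D_j$. Let $I$ be the set of positions that a resulting play visits infinitely often. Then $r\in I$, and $I\cap M_j\subseteq D_j$ for all $j$. If $I$ contains a constraint, a pair of the second kind accepts. Otherwise $I$ meets some copy $j$ in a set $\sigma_j^*(U')$ with $U'\neq\emptyset$, and a pair of the first kind accepts.

Conversely, take a positional strategy that wins from $r$, and let $\sigma_j$ be its restriction to copy $j$. For every nonempty set $U'$ of roots of that copy, player 1 can obtain $I=\{r,r'\}\cup\sigma_j^*(U')$. Only a pair of the first kind can accept this set, so $\sigma_j$ is admissible. Its support $S_j$ therefore contains a word $D_j$.

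Fix a constraint $\gamma$. Player 1 can make $I$ consist of $r$, $r'$, $\gamma$, all roots, and all the sets $S_j$. No pair of the first kind accepts, since $\gamma\in I$. No pair of the third kind accepts, since $D_j$ is not a proper subset of a word. Hence the list of $\gamma$ contains some $(D'_j)_{j\in J}$ with $D_j\subseteq S_j\subseteq D'_j$ for all $j\in J$. Words are pairwise incomparable, so $D_j=D'_j$. Thus $(D_1,\dots,D_g)$ satisfies $\Phi$. ∎

It remains to find gadgets of high rate. In a flat gadget with unit capacities, every admissible routing is injective: two roots sent to the same check form a set $U'$ that violates admissibility. With $a$ roots and $b$ checks, all supports of admissible routings then have size $a$, and all are words. So there are at most $\binom ba$ words. The next lemma shows that this is almost attained.

**Lemma 4.2.** *Let $w\ge2$, $a=w^2$, and $b\ge a$. Some flat gadget with $a$ roots and $b$ checks has at least $\binom ba(ea)^{-2w}$ words. Consequently, for every $c<\varphi$ there are arbitrarily large flat gadgets of rate greater than $c$.*

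*Proof.* All capacities are 1. Draw the sets $\mathrm{In}(y)$ independently from the ideal soliton distribution [15]. The size is $1$ with probability $1/a$, and $d\in\{2,\dots,a\}$ with probability $1/(d(d-1))$. Given its size, the set is uniform. A given singleton thus has probability $a^{-2}$, and a given set of size $d\ge2$ has probability

$$\frac{(d-2)!\,(a-d)!}{a!}=\frac1a\int_0^1t^{d-2}(1-t)^{a-d}\,dt .$$

Number the roots in any fixed order. For $i<i'$, the probability that $i$ and $i'$ are the two largest elements of $\mathrm{In}(y)$ is

$$\frac1a\int_0^1\sum_{l}\binom{i-1}{l}t^l(1-t)^{a-2-l}\,dt=\frac1a\int_0^1(1-t)^{a-1-i}\,dt=\frac1{a(a-i)}. \tag{3}$$

Fix a set $D$ of $a$ checks. A *pattern* consists of an ordered partition $U_1,\dots,U_w$ of the roots into sets of size $w$, and a bijection $\sigma:U\to D$. There are $a!^2/w!^{\,w}$ patterns. A pattern *occurs* if:

- $\mathrm{In}(\sigma(u))=\{u\}$ for every $u\in U_1$;
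- for $1\le j<w$ and $u\in U_{j+1}$, the set $\mathrm{In}(\sigma(u))$ contains $u$, meets $U_j$, and is contained in $U_1\cup\dots\cup U_j\cup\{u\}$.

In this case $\sigma$ is admissible. Indeed, given $U'$, take $u\in U'$ in the earliest possible part; then $\mathrm{In}(\sigma(u))\cap U'=\{u\}$. So $D$ is a word.

At most one pattern occurs for $D$. After $U_1,\dots,U_j$ are deleted, the checks of $D$ with exactly one predecessor left are those in $\sigma(U_{j+1})$. The sets $\mathrm{In}(y)$ therefore determine the parts and $\sigma$ inductively.

Number the roots part by part. By (3), the requirement for one $u\in U_{j+1}$ holds with probability

$$\sum_{i=(j-1)w+1}^{jw}\frac1{a(a-i)}\ \ge\ \frac{1}{a(w-j+1)}.$$

Each pattern thus occurs with probability at least $a^{-2w}\,a^{-(a-w)}\,w!^{-w}$. Using $a!\ge(a/e)^a$ and $w!\le ew(w/e)^w$, some pattern occurs with probability at least

$$\frac{a!^2}{a^{a+w}\,w!^{\,2w}}\ \ge\ (ea)^{-2w}.$$

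By linearity of expectation, there is an outcome in which patterns occur for at least $\binom ba(ea)^{-2w}$ sets $D$. This number is positive, so every root has a successor and the outcome is a gadget.

For the last claim take $b=\lceil\varphi^2a\rceil$. Since $1-\varphi^{-2}=\varphi^{-1}$, Stirling's formula gives

$$\binom ba=\varphi^{2a}\,\varphi^{b-a}\,a^{-O(1)}=\varphi^{a+b}a^{-O(1)}.$$

The resulting lower bound on the rate tends to $\varphi$ as $w$ grows. ∎

We can now hide one satisfying assignment among all the assignments of words.

**Theorem 4.1 (Black-Box Worst Case).** *For every $c<\varphi$ there is an infinite family of bipartite Rabin games, with $n$ positions and $O(n)$ moves and pairs, on which every black-box solver evaluates $\mathsf{gd}$ on $\Omega(c^n)$ distinct sets in expectation. The same holds, without bipartiteness, whenever some gadget has rate at least $c$.*

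*Proof.* Fix a gadget $H$ of rate at least $c$, with $\lambda$ words. For $c<\varphi$ we take it flat, by Lemma 4.2. Let $\mathcal G^g$ be the constraint game with $g$ variables and one constraint, whose list is empty. It has $n=g|H|+3$ positions and $O(n)$ moves and pairs.

For an assignment $\vec D=(D_1,\dots,D_g)$, let $\mathcal G^g_{\vec D}$ be the game in which the list contains just $\vec D$. It has the same arena and one more pair. By Lemma 4.1, player 1 wins $\mathcal G^g$ from $r$, while player 0 wins $\mathcal G^g_{\vec D}$ from $r$.

Suppose that $\mathsf{gd}(X)$ differs in these two games. Then the extra pair accepts $X$, so $X\cap M_j\subseteq D_j$ for all $j$. No inclusion is strict, for otherwise a pair of the third kind makes the constraint position good in both games. So $X$ determines $\vec D$. Each set therefore distinguishes $\mathcal G^g$ from at most one of the $\lambda^g$ variants.

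Run a solver on $\mathcal G^g$ and on $\mathcal G^g_{\vec D}$ with the same random bits. The runs coincide unless the first one queries a distinguishing set. The probabilities of reporting a win for player 0 differ by at least $1/3$, so such a query occurs with probability at least $1/3$. Summing over $\vec D$, the expected number of distinct queries on $\mathcal G^g$ is at least $\lambda^g/3=\Omega(c^n)$. ∎

The same gadgets settle how many minimal dominions a dominion search may have to choose from.

**Corollary 4.1 (Minimal Dominions).** *A bipartite Rabin game has at most $\varphi^n$ minimal 0-dominions. For every $c<\varphi$, infinitely many such games have $\Omega(c^n)$ of them.*

*Proof.* By the proof of Lemma 3.1, a minimal 0-dominion is strongly connected under a positional strategy. So it has at most $|V^0|$ positions of player 1, and its 0-positions are exactly their successors. This gives at most $\binom{|V^1|}{\le|V^0|}\le\varphi^n$ possibilities.

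In a constraint game with $\Gamma=\emptyset$, the proof of Lemma 4.1 shows that the minimal 0-dominions are the sets consisting of $r$, $r'$, all roots, and one word from each copy. Lemma 4.2 gives the lower bound. ∎

## 5 Games with Explicit Pairs

A solver that reads the list of pairs escapes Theorem 4.1. Lemma 4.1 still applies to it, since that lemma embeds any constraint system in a game. We draw two consequences.

The first is unconditional. Fix a game with $k$ pairs and a starting position. Its *selection function* has one input bit per pair, and tells whether player 0 wins when only the selected pairs are kept. This function is monotone. We use a theorem of Alon and Boppana [1]: for fixed $q\ge3$, monotone circuits that detect a $q$-clique in an $N$-vertex graph have size $\Omega(N^q/\log^qN)$.

**Theorem 5.1 (Monotone Worst Case).** *For every $1<c<\varphi$ and every constant $d$, there are infinitely many bipartite Rabin games whose selection functions have no monotone circuit of size $c^nk^d$.*

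*Proof.* Fix a flat gadget $H$ with $\lambda$ words and rate $c'>c$. Put $\theta=\log c/\log c'<1$, and fix $q\ge3$ with $\theta q+2d<q$.

For $\ell\ge1$ let $N=\lambda^\ell$. Take $q$ groups of $\ell$ variables, and read the values of each group as one of $N$ vertices. For every two groups introduce a constraint that lists all ordered pairs of distinct vertices. The constraint game has $n=q\ell|H|+O(1)$ positions and $k=O(N^2)$ pairs. Hence $c^nk^d=O(N^{\theta q+2d})$.

In its selection function from $r$, set the bits of the pairs of the first and third kinds to 1. Identify the bit of each pair of the second kind with the indicator of the corresponding edge. By Lemma 4.1, the resulting function detects $q$-cliques. For large $\ell$, the Alon–Boppana bound exceeds $c^nk^d$. ∎

We do not claim that the algorithm of Section 3 yields monotone circuits.

The second consequence is a reduction that applies to all algorithms. Subexponential algorithms have recently been announced for satisfiability of bounded-width formulas (see [19]). We therefore reduce from formulas of unbounded width with almost quadratically many clauses.

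**Theorem 5.2 (Reduction from Satisfiability).** *Suppose that, for some $1<c<\varphi$, bipartite Rabin games can be solved in time $c^n(n+k)^{O(1)}$. Then, for some $\varepsilon>0$, satisfiability of CNF formulas with $N$ variables and at most $N^2/\log^3N$ clauses of arbitrary width can be decided in time $O((2-\varepsilon)^N)$.*

*Proof.* By Lemma 4.2, there are a flat gadget $H$ with $\lambda$ words and an integer $t$ such that $c^{|H|}<2^t\le\lambda$. Fix a map from the words onto $\{0,1\}^t$. Assignments to $g=\lceil N/t\rceil$ variables over $H$ then represent all truth assignments.

Split the clauses into $O(N/\log N)$ groups of at most $q=\lceil N/\log^2N\rceil$ clauses. For each group introduce a constraint. Its list contains all partial assignments to at most $q$ of the $g$ variables that already satisfy every clause of the group. One literal per clause suffices, so an assignment satisfies the group iff it extends a member of the list.

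Each list has at most $(g\lambda+1)^q=2^{o(N)}$ members. The constraint game thus has $n=|H|N/t+o(N)$ positions and $2^{o(N)}$ pairs, and can be built in time $2^{o(N)}$. By Lemma 4.1, solving it decides the formula. This takes time $(c^{|H|/t})^N\,2^{o(N)}$, and $c^{|H|/t}<2$. ∎

## 6 Non-Bipartite Games

Any arena can be made bipartite by adding positions, so alternation is usually assumed freely. Here it affects the base of the exponential. If each root has a private relay, player 0 can choose for every root whether to use the relay, and this choice becomes part of the word.

To exploit this, the checks must serve a set of predecessors that is not known in advance. Given a bipartite graph and sets $S$ and $D$ on its two sides, *peeling $S$ with $D$* means the following. While some $y\in D$ has exactly one neighbour left in $S$, assign that neighbour to $y$ and delete it. The *residue* is what remains of $S$. It is the largest subset of $S$ in which no $y\in D$ has exactly one neighbour. It can only shrink when $S$ shrinks or $D$ grows.

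**Lemma 6.1.** *For every $\varepsilon>0$ and every sufficiently large $h$, one can draw a random bipartite graph between any two finite sets so that the following holds. For all fixed $S$ on the first side and $D$ on the second, with $|S|\le h$ and $|D|\ge(1+\varepsilon)h$, peeling $S$ with $D$ leaves a residue of expected size at most $\varepsilon h$.*

*Proof.* Write $\alpha=1+\varepsilon=e^{2\mu}$, and let $L$ be a large constant. Give each vertex an independent uniform type in $\{1,\dots,L\}$. If the type of $u$ on the first side is at most that of $y$ on the second, join them independently with probability $\mu L/h$. There are no other edges. By monotonicity, adding dummy vertices if needed, we may assume that $|S|=h$ and $|D|=\lceil\alpha h\rceil$.

Consider the graph induced by $S\cup D$. As $h$ grows, the neighbourhood of any fixed depth around a vertex of $S$ converges in distribution to a Poisson branching process. This is the standard local limit of a sparse random graph with finitely many types (see [3]). In the process, an $S$-vertex of type $j$ has $\mathrm{Poisson}(\alpha\mu)$ children of each type $i\ge j$. A $D$-vertex of type $i$ has $\mathrm{Poisson}(\mu)$ children of each type $l\le i$.

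Call an $S$-vertex *$(t+1)$-resolved* if it has a child all of whose children are $t$-resolved. No vertex is 0-resolved. By induction on $t$, a vertex that is $t$-resolved in a tree-shaped neighbourhood is not in the residue. Let $f^t_j$ be the probability that an $S$-vertex of type $j$ in the process is not $t$-resolved. Then $f_j^0=1$ and

$$p_i^t=\exp\Big(-\mu\sum_{l\le i}f^t_l\Big),\qquad f_j^{t+1}=\exp\Big(-\alpha\mu\sum_{i\ge j}p_i^t\Big).$$

These sequences are monotone in $t$. With $p_0=f_{L+1}=1$, their limits satisfy $f_{j+1}=f_je^{\alpha\mu p_j}$ and $p_{j-1}=p_je^{\mu f_j}$ for $1\le j\le L$. From $z\le e^z-1\le ze^z$ we obtain

$$f_{j+1}-f_j\ \ge\ \alpha\mu f_jp_j\ \ge\ \alpha e^{-\mu}(p_{j-1}-p_j)=e^{\mu}(p_{j-1}-p_j).$$

Summing over $j$ gives $1\ge e^\mu(1-p_L)$. Hence

$$\mu\sum_jf_j=-\ln p_L\le-\ln(1-e^{-\mu}),$$

a bound that does not depend on $L$. Choose $L$, and then $t$, so that the average of $f_1^t,\dots,f_L^t$ is below $\varepsilon/2$. For large $h$, each vertex of $S$ is then in the residue with probability at most $\varepsilon$. ∎

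Let $\psi=1.6956\ldots$ be the real root of $\psi^3=\psi^2+2$.

**Lemma 6.2.** *For every $c<\psi$ there is a gadget of rate greater than $c$ in which no edge joins two relays.*

*Proof.* Put $x=1/\psi$, so that $1-x=2x^3$. Let $\varepsilon$ be a small rational, and let $h$ be large with $\varepsilon h$ an integer. The gadget has:

- $a=2h-2\varepsilon h$ roots, each with an edge to its own private relay;
- two sets $K'$ and $K''$, each of $b=\lceil h/(1-x)\rceil$ checks of capacity 1;
- one check $y_0$ of capacity $2\varepsilon h$, with an edge from every root and relay.

The edges from the relays to $K'$, and those from the roots to $K''$, are drawn independently as in Lemma 6.1.

A *triple* consists of a set $S$ of $h$ relays, and sets $D'\subseteq K'$ and $D''\subseteq K''$ of size $(1+\varepsilon)h$. Fix a triple and peel $S$ with $D'$. By Markov's inequality, with probability at least $1/2$ at least $h-2\varepsilon h$ relays are peeled. In that case at most $h$ roots have an unpeeled relay. Peel these roots with $D''$. With conditional probability at least $1/2$, at most $2\varepsilon h$ of them remain. When both events occur, call the triple *successful*. Fix the edges so that at least a quarter of all triples are successful.

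A successful triple defines a routing with three kinds of roots. A root whose relay was peeled goes through the relay to the check assigned to it. A peeled root goes directly to its assigned check. The remaining roots go to $y_0$.

This routing is admissible. If $U'$ contains roots of the first kind, take the one whose relay was peeled first; its check has only one predecessor in $\sigma^*(U')$. Otherwise, if $U'$ contains roots of the second kind, the same holds for the one that was peeled first. Otherwise $y_0$ has at most $2\varepsilon h$ predecessors in $\sigma^*(U')$. Hence $S\cup D'\cup D''\cup\{y_0\}$ contains a word.

Such a word almost determines the triple. Paths from distinct roots are disjoint before their checks, so an admissible routing sends at most $\kappa(y)$ roots to each check $y$. The word therefore contains at least $2h-4\varepsilon h$ checks of $D'\cup D''$. At least $h-5\varepsilon h$ of them lie in $D'$, so it contains at least that many relays. It thus misses at most $11\varepsilon h$ elements of $S\cup D'\cup D''$, and the number of words is at least

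$$\frac14\binom ah\binom b{(1+\varepsilon)h}^2\Big/\binom{|H|}{\le11\varepsilon h}.$$

By Stirling's formula, up to a factor $2^{O(\varepsilon\log(1/\varepsilon))h}h^{O(1)}$ this equals

$$4^h(1-x)^{-2h}x^{-2(b-h)}=\Big(\frac{2x}{1-x}\Big)^{2h}x^{-2b}=\psi^{4h+2b}.$$

Since $|H|\le4h+2b+1$, the rate exceeds $c$ when $\varepsilon$ is small and $h$ is large. ∎

Consecutive moves of player 0 in the corresponding constraint games occur only along a root and its relay. The second part of Theorem 4.1 now gives the following.

**Theorem 6.1 (Non-Bipartite Worst Case).** *For every $c<\psi=1.6956\ldots$ there is an infinite family of Rabin games, with $n$ positions and $O(n)$ moves and pairs, on which every black-box solver evaluates $\mathsf{gd}$ on $\Omega(c^n)$ distinct sets in expectation. In these games, player 0 never moves more than twice in a row. In particular, no black-box solver attains the base $\varphi$ on all arenas.*
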